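# CARES: Convergent and Near-Minimax Retraining of Misspecified Linear Models on Shared Bandit Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual bandit, the reward model decides which data it will next be trained on. Under misspecification, this loop may never settle, or may settle on a poor policy. We study CARES, which refits ridge regression on action-centered features and selects actions by softmax.

First, consider i.i.d. contexts, bounded nondegenerate features, and a polynomially decaying exploration floor. Every linear configuration trained on importance-weighted shared data then converges almost surely, for every reward function and every meta-controller. Its limit, which may be random, is a stationary point of its own regularized policy value.

Second, consider $K$ configurations of dimension at most $d$ in a common feature space, with diverse contexts and a fixed number of actions. Suppose one configuration can *rank* the actions, up to a monotone distortion with slope bounds that an adversary may change in every round. A pooled version of CARES then has regret $O((d+\log K)^{2/3}T^{1/3}\log^2T)$ against the optimal actions, even if every configuration has constant prediction error. A two-action lower bound matches this rate up to the logarithmic factor. LinUCB can fail to have sublinear regret in the same setting.

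## 1 Introduction

Contextual bandits (Lattimore & Szepesvári, 2020) describe repeated decisions in which a learner sees a context, takes an action, and observes the reward of that action only. In applications such as recommendation (Li et al., 2010), the usual approach is to fit a reward model to all past interactions and act on its predictions.

The COMAS framework (Anonymous, 2026) maintains a pool of such models on one shared dataset. It highlights a *circular dependency*: models determine the data, and the data determine the models. Its sublinear regret guarantee assumes that each configuration has a limiting value and that the best limit is optimal. It verifies these assumptions for well-specified ridge learners under excitation and margin conditions. For misspecified learners, it assumes that the training moments converge and leaves the required fixed-point argument open.

Practical pools rarely contain a correct model, so we ask: ***Can wrong models, retrained on the data they generate, still converge and act optimally?*** Three obstacles stand in the way.

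① **Retraining has no evident objective.** Each refit minimizes a loss on a different distribution, and misspecified learning can cycle (Nyarko, 1991). With centered features and softmax exploration, the expected gradient of the newest loss term is a policy gradient. We use this to construct a Lyapunov function for refitting on the entire history.

② **Prediction error does not vanish.** Standard reductions to regression turn constant approximation error into linear regret. Centered regression draws almost all of its information from near-ties. The current model predicts almost no reward difference there, so any model that orders the tied actions correctly can beat it. This gives a reduction with no approximation-error term.

③ **Other configurations collect the data.** Each learner can reweight the data toward its own policy. Alternatively, the pool can act through one averaged model and share every sample without weights.

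Our contributions are as follows.

- **Convergence under arbitrary misspecification.** With stationary data, regular linear configurations, and an exploration floor, every reweighted learner converges under every meta-controller (Theorem 1).
- **Regret without an accurate model.** Under context diversity and a ranking condition, the pooled learner has regret $\widetilde O((d+\log K)^{2/3}T^{1/3})$ (Theorem 2). It solves $K$ convex least-squares problems per round.
- **Lower bounds.** For two actions, this rate is optimal in $d$, $K$ and $T$ up to logarithms of $T$ (Theorem 3). Greedy ridge regression and LinUCB fail on an instance satisfying the same assumptions (Proposition 1).

### 1.1 Related Works

We discuss the closest results here and credit proof techniques in Sec. A.

**Misspecified bandits.** General guarantees contain a term proportional to $T$ times the approximation error (Foster & Rakhlin, 2020; Foster et al., 2020). Liu et al. (2023) remove it when the error is a fraction of the action's gap, with a fraction that shrinks with the dimension. Kang et al. (2025) study one fixed unknown link function and obtain $\widetilde O(\sqrt T)$ regret for monotone links, using the feature density. Action centering was developed for otherwise linear rewards with an arbitrary additive baseline (Greenewald et al., 2017; Krishnamurthy et al., 2018). We allow a different monotone link in every round, with any constant distortion and an unknown feature density. In exchange we need context diversity, which several of these works do not.

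**Dynamics of retraining.** Models that best fit their own data are known as Berk–Nash equilibria (Esponda & Pouzo, 2016) or performatively stable points (Perdomo et al., 2020). The contraction argument of the latter needs the data to depend weakly on the model. Guo & Xu (2026) show that ridge estimates can fail to converge in misspecified contextual bandits, and Dai et al. (2026) study the long-run dynamics of misspecified Thompson sampling. Theorem 1 holds at every positive temperature and needs no contraction.

**Regression and policy gradients.** The identity linking centered regression to policy gradients is classical (Sutton et al., 1999; Kakade, 2001; Schulman et al., 2017). Peng et al. (2026) study advantage regression with replay. Mei et al. (2023) identify order preservation as a condition for global convergence, with exact gradients and a single context. We treat sampled contextual data and obtain a sharp regret rate.

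## 2 Preliminaries

**Contextual bandits.** There are $A\ge2$ actions. In round $t$, the environment draws a context $X_t$ and a hidden mean vector $f_t\in[0,1]^A$. The learner sees $X_t$, draws $a_t$ from a distribution $p_t$, and observes $y_t\in[0,1]$ with conditional mean $f_t(a_t)$. We write $\mathbb E_t$ for expectation given the past. A quantity is *predictable* if the past determines it.

For a distribution $q$ on actions and $v,v'\in\mathbb R^A$, write

$$\operatorname{Cov}_q(v,v')=\sum_{a<b}q(a)q(b)\,(v(a)-v(b))(v'(a)-v'(b)),\qquad \operatorname{Var}_q(v)=\operatorname{Cov}_q(v,v).$$

This is the usual covariance under $q$.

**Model configurations.** A configuration consists of features $x_{t,a}=\psi(X_t,a)$, a convex parameter set $\Theta$, and a temperature $\tau>0$. A parameter $\theta$ defines scores and a policy,

$$s_\theta(a)=\langle\theta,x_{t,a}\rangle,\qquad \pi_\theta(a)\propto\exp(s_\theta(a)/\tau).$$

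The pool contains $K$ configurations, indexed by $m$.

**Performance measure.** Regret is measured against the optimal action in every round:

$$\mathfrak R_T=\sum_{t=1}^T\Big(\max_af_t(a)-f_t(a_t)\Big).$$

## 3 CARES: Centered-Action Regression with Softmax

### 3.1 Retraining Rule

Given a reference distribution $q_t$ on actions, a configuration records

$$z_t=x_{t,a_t}-\sum_aq_t(a)x_{t,a},\qquad \ell_t(\theta)=\frac{q_t(a_t)}{p_t(a_t)}\big(y_t-\langle\theta,z_t\rangle\big)^2 .$$

It then refits on all its records:

$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{\|\theta\|^2+\sum_{i\le t}\ell_i(\theta)\Big\}.\tag{1}$$

Expanding the square shows that, for predictable $\theta$ and $\theta'$,

$$\mathbb E_t[\ell_t(\theta)-\ell_t(\theta')]=\mathbb E_t\big[\operatorname{Var}_{q_t}(f_t-s_\theta)-\operatorname{Var}_{q_t}(f_t-s_{\theta'})\big].\tag{2}$$

### 3.2 Separate Policies

In **CARES-S**, each configuration has its own $(\psi_m,\Theta_m,\tau_m)$ and uses its current policy as the reference, $q_t=\pi_{\theta^m_t}$. An arbitrary meta-controller chooses $p_t$, for example by deploying one configuration per episode as in COMAS. Every configuration is updated in every round.

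### 3.3 Pooled Policy

In **CARES-P**, the configurations are subspaces $S_1,\dots,S_K$ of a common feature space $\mathbb R^D$, where $D\ge2$. Each has dimension at most $d$, and we write $k=d+\log K$. Feature subsets and candidate linear representations are examples.

> **Algorithm CARES-P**
>
> **Require:** calibration length $n$, threshold $r$, temperature $\tau$, scale $B$.
>
> 1. Play uniformly for $n$ rounds, with $q_t=p_t$, and set $\hat b=\frac1n\sum_{t\le n}y_tz_t$.
> 2. Set $\Theta_m=\{\theta\in S_m:\|\theta\|\le1,\ \langle\theta,\hat b\rangle\ge r\}$. Drop configurations with empty $\Theta_m$. If none remains, keep playing uniformly.
> 3. **For** $t=n+1,\dots,T$:
>    - Fit each $\theta^m_t$ by Eq. (1) on the shared post-calibration records.
>    - Set normalized weights $w_t(m)\propto\exp\big(-\sum_{n<i<t}\ell_i(\theta^m_i)/(2B^2)\big)$.
>    - Set $\theta_t=\sum_mw_t(m)\theta^m_t$, and play $a_t\sim p_t=q_t=\pi_{\theta_t}$.

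Calibration supplies a rough orientation. It is needed because a direction and its negative have the same ties.

## 4 Stability and Regret Analysis

We state the assumptions and results here. All proofs are in Sec. B.

### 4.1 Arbitrary Misspecification

**Assumption 1 (Stationary data).**

- Contexts are i.i.d., and $f_t(a)=f(X_t,a)$ for an arbitrary measurable $f$.
- Each $\psi_m$ is bounded, and no nonzero $\theta$ gives all actions equal scores almost surely.
- Each $\Theta_m$ is nonempty, compact, convex and semialgebraic, such as an $\ell_2$ or $\ell_1$ ball.
- For some $p_0>0$ and $\gamma\in[0,1)$, we have $p_t(a)\ge p_0t^{-\gamma}$ for all $t,a$.

The last condition holds automatically, with $\gamma=0$, if the meta-controller always deploys a member of the pool.

Let $V_m(\theta)=\mathbb E\sum_a\pi_\theta(a)f(X,a)$ be the policy value, and let

$$J_m(\theta)=V_m(\theta)+\tau_m\,\mathbb E\operatorname{Ent}(\pi_\theta),$$

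where $\operatorname{Ent}$ is Shannon entropy. A point is *stationary* if $\nabla J_m$ belongs to the normal cone of $\Theta_m$ there.

**Theorem 1 (Convergence on shared data).** *Under Assumption 1, the following holds almost surely for CARES-S with any meta-controller. Each $\theta^m_t$ converges to a stationary point $\theta^m_\infty$ of $J_m$, and hence $V_m(\theta^m_t)$ converges. The limit best fits its own data:*

$$\theta^m_\infty\in\arg\min_{\theta\in\Theta_m}\mathbb E\operatorname{Var}_{\pi_{\theta^m_\infty}}(f-s_\theta).\tag{3}$$

*If the limit is interior and the Hessian of $J_m$ is invertible there, both convergences have rate $O(t^{-\alpha})$ for some $\alpha>0$.*

This supplies the fixed-point argument for a modified learner. It is weaker than the stability assumption of COMAS in two respects: the limit may be random, and the rate may depend on the sample path. The set of stationary points does not depend on the meta-controller.

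### 4.2 Misspecification That Preserves Ranking

Here the law of the features and of $f_t$ may depend on the past.

**Assumption 2 (Diversity).** There is $c_0\in(0,1/2]$ such that, given the past and for all orthonormal $u,v$, the vector $(\langle u,x_{t,a}\rangle,\langle v,x_{t,a}\rangle)_{a\le A}\in\mathbb R^{2A}$ has a density $\nu$ satisfying

$$c_0\mathbf 1\{\|\zeta\|_\infty\le c_0\}\le\nu(\zeta)\le c_0^{-1}e^{-c_0\|\zeta\|}.$$

This holds, with $c_0$ depending only on $A$, if the stacked feature vector is isotropic and log-concave. Its projections are then isotropic and log-concave. Such densities are bounded below near zero and decay exponentially, with constants depending only on their dimension (Lovász & Vempala, 2007; Balcan & Long, 2013). Independent standard Gaussian features are an example.

**Assumption 3 (Ranking).** There are $0<\mu\le L$, an index $m^\star$, and a unit vector $u^\star\in S_{m^\star}$ whose scores $s^\star=s_{u^\star}$ satisfy the following in every round. Whenever $s^\star(a)\ge s^\star(b)$,

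$$\mu\,\mathbf 1\{\|s^\star\|_\infty\le1\}\,\big(s^\star(a)-s^\star(b)\big)\le f_t(a)-f_t(b)\le L\big(s^\star(a)-s^\star(b)\big).$$

Thus rewards are a monotone function of $s^\star$, and an adversary may choose that function after seeing the context. The ratio $L/\mu$ can be any constant.

**Theorem 2 (Regret without an accurate model).** *Under Assumptions 2 and 3, there are positive constants $r,C_n,C_B,C$, depending only on $(A,c_0,\mu,L)$, with the following property. For $T\ge3$, run CARES-P with threshold $r$ and*

$$\tau=(k/T)^{1/3}\log T,\qquad n=\lceil C_n(k+\log T)\rceil,\qquad B=C_B\log T .$$

*Then*

$$\mathbb E\,\mathfrak R_T\le C\,(d+\log K)^{2/3}\,T^{1/3}\log^2T .$$

The bound does not depend on $D$. Tuning uses the constants in the assumptions, and our constants may be exponential in $A$.

**Proof outline.** Near-ties occur with probability of order $\tau$. If the current direction makes angle $\varphi$ with $u^\star$, the true gaps at these ties have order $\varphi$, while the predicted gaps have order $\tau$. A small multiple of $u^\star$ therefore improves the squared loss by at least $c\tau\varphi^2-C\tau^3$. Online regression limits the total improvement to $\widetilde O(k)$. Regret per round is $O(\varphi^2+\tau^2)$, so total regret is $\widetilde O(k/\tau+T\tau^2)$.

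The same argument identifies the limits in Theorem 1.

**Corollary 1 (Near-optimal limits).** *In the setting of Theorem 1, suppose the features of configuration $m$ satisfy Assumptions 2 and 3 with $S_m=\mathbb R^d$, $d\ge2$. Construct $\Theta_m$ by steps 1–2 of CARES-P from $n\ge C(d+\log(1/\delta))$ preliminary rounds, and let $\tau_m\le1/C$. With probability at least $1-\delta$,*

$$V_m(\theta^m_\infty)\ge\mathbb E\max_af(X,a)-C\tau_m^2 .$$

*Here $C$ depends only on $(A,c_0,\mu,L)$. The other configurations may use unrelated features.*

### 4.3 Lower Bounds

**Theorem 3 (Minimax lower bound).** *Let $A=2$, $d\ge2$ and $T\ge k$. There is a pool of at most $K$ subspaces of dimension at most $d$ such that every algorithm has*

$$\mathbb E\,\mathfrak R_T\ge c\,(d+\log K)^{2/3}T^{1/3}$$

*on some time-invariant instance with independent standard Gaussian features that satisfies Assumption 3 with $\mu=1/8$ and $L=1$. The constant $c>0$ is universal.*

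The construction uses links that depend on the context. It does not rule out faster rates for one fixed link.

**Comparison with ordinary retraining.** Let $\hat\theta_t$ be the ordinary ridge estimate on the uncentered features, with a fixed positive penalty and regularized design matrix $G_t$. LinUCB maximizes $\langle\hat\theta_t,x_{t,a}\rangle+\beta_t\|x_{t,a}\|_{G_t^{-1}}$. Taking $\beta_t=0$ gives the greedy rule.

**Proposition 1.** *There is a time-invariant instance with $A=d=2$ and $K=1$, satisfying Assumptions 2 and 3, on which LinUCB with any $0\le\beta_t=o(\sqrt t)$ has $\limsup_T\mathfrak R_T/T>0$ almost surely.*

## 5 Conclusion

With action centering and softmax exploration, the feedback between a linear model and its data becomes a form of policy optimization. For stationary data and regular configurations, it converges under arbitrary misspecification. With diverse contexts, a model that ranks the actions within constant slope bounds suffices for near-minimax regret, and pooling $K$ models adds only $\log K$ to the dimension. The results do not cover neural networks refit end to end. Assumption 2 also excludes per-action intercepts and disjoint arm encodings, and extending Theorem 2 to them remains open.

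## A Additional Related Work

**Halfspaces and cube-root rates.** Learning from a band around the current decision boundary is the localization method of Awasthi et al. (2017) and its predecessors. Assumption 2 is a multi-action version of the distributional condition of Diakonikolas et al. (2020). For two actions, one configuration and time-invariant rewards, our problem is close to halfspace learning with geometric Tsybakov noise (Zhang & Li, 2021) and to maximum-score estimation. Cube-root rates are known for the latter (Kim & Pollard, 1990; Mukherjee et al., 2021), and Theorem 3 follows the pattern of those lower bounds. Theorem 2 attains the corresponding regret by least-squares retraining, with many actions, a pool, and adversarially changing links.

**Proof tools.** The finite-length argument in Sec. B.1 follows Attouch et al. (2013). Adding a squared residual to the objective resembles the merit function of Milzarek & Qiu (2023). Lemma 5 adapts standard online regression arguments (Cesa-Bianchi & Lugosi, 2006) to unbounded features.

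## B Proofs

### B.1 Convergence: Proof of Theorem 1

Fix a configuration and omit its index. Define

$$F(\theta)=\mathbb E\operatorname{Cov}_{\pi_\theta}(\psi,\psi),\qquad b(\theta)=\mathbb E\operatorname{Cov}_{\pi_\theta}(\psi,f),\qquad g(\theta)=b(\theta)-F(\theta)\theta,$$

with covariances taken coordinatewise. Let $W=\tau J$, and let $N(\theta)$ be the normal cone of $\Theta$ at $\theta$.

**Lemma 1 (Potential).** *The function $W$ is real analytic and $\nabla W=g$. On $\Theta$, the maps $F,b,g$ are Lipschitz and $F\succeq cI$ for some $c>0$.*

*Proof.* We have $\nabla\pi_\theta(a)=\pi_\theta(a)(\psi(a)-\bar\psi)/\tau$, where $\bar\psi$ is the mean under $\pi_\theta$. Hence $\nabla V=b/\tau$ and $\nabla\mathbb E\operatorname{Ent}(\pi_\theta)=-F\theta/\tau^2$, which gives $\nabla W=g$.

The integrand of $J$ equals $\sum_a\pi_\theta(a)(f(a)-s_\theta(a))+\tau\log\sum_ae^{s_\theta(a)/\tau}$. For complex $\theta$ with small imaginary part, every exponential has argument in $[-\pi/4,\pi/4]$, because $\psi$ is bounded. The integrand is then holomorphic and locally bounded, uniformly in the context. Its expectation is therefore holomorphic.

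Bounded features give the Lipschitz claims. On $\Theta$, all action probabilities are bounded below, so nondegeneracy gives $F\succeq cI$. ∎

We use Theorem 3.1 of Bolte et al. (2007), applied to $-W$ plus the indicator of $\Theta$. For analytic $W$ and compact convex semialgebraic $\Theta$, it states that each stationary point $\theta^\circ$ has a neighborhood in $\Theta$ on which

$$|W(\theta)-W(\theta^\circ)|^{\vartheta}\le C\operatorname{dist}(g(\theta),N(\theta))\tag{4}$$

for some $C<\infty$ and $\vartheta\in[1/2,1)$.

*Proof of Theorem 1.* We remove the sampling noise, construct a decreasing function, and then bound the length of the trajectory. Constants in this proof may depend on the sample path.

**Step 1: removing the noise.** Put $\omega_t=q_t(a_t)/p_t(a_t)$. The conditional means of $\omega_tz_tz_t^\top$ and $\omega_tz_ty_t$ are $F(\theta_t)$ and $b(\theta_t)$. Their conditional second moments are $O(t^\gamma)$, since $\mathbb E_t\omega_t^2\le t^\gamma/p_0$.

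Let $\beta=(1-\gamma)/3$, so that $\sum_tt^{\gamma-2(1-\beta)}<\infty$. By martingale convergence and Kronecker's lemma, the centered partial sums are almost surely $o(t^{1-\beta})$. Fix such a path, and define

$$H_t=I+\sum_{i<t}F(\theta_i),\qquad Q_t(\theta)=\tfrac12\theta^\top H_t\theta-\sum_{i<t}\langle b(\theta_i),\theta\rangle,\qquad\bar\theta_t=\arg\min_\Theta Q_t .$$

We have $ctI\preceq H_t\preceq CtI$. Uniformly on $\Theta$, the gradient of half the objective defining $\theta_t$ differs from $\nabla Q_t$ by $O(t^{1-\beta})$. Adding the two first-order optimality conditions gives

$$\|\theta_t-\bar\theta_t\|\le Ct^{-\beta}.\tag{5}$$

Let $\delta_t=\bar\theta_{t+1}-\bar\theta_t$ and $\xi_t=b(\theta_t)-F(\theta_t)\bar\theta_t-g(\bar\theta_t)$. Then $\|\xi_t\|\le Ct^{-\beta}$, and

$$\nabla Q_{t+1}(\bar\theta_{t+1})=\nabla Q_t(\bar\theta_t)+H_{t+1}\delta_t-g(\bar\theta_t)-\xi_t.\tag{6}$$

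**Step 2: ascent.** Optimality gives $\langle\nabla Q_{t+1}(\bar\theta_{t+1}),\delta_t\rangle\le0\le\langle\nabla Q_t(\bar\theta_t),\delta_t\rangle$. By (6),

$$\langle g(\bar\theta_t),\delta_t\rangle\ge ct\|\delta_t\|^2-Ct^{-\beta}\|\delta_t\|.$$

Since $g$ is Lipschitz, Young's inequality gives, for large $t$,

$$W(\bar\theta_{t+1})-W(\bar\theta_t)\ge ct\|\delta_t\|^2-Ct^{-1-2\beta}.\tag{7}$$

**Step 3: the residual.** Let $R_t=g(\bar\theta_t)+\nabla Q_t(\bar\theta_t)/t$. Since $-\nabla Q_t(\bar\theta_t)\in N(\bar\theta_t)$,

$$\operatorname{dist}(g(\bar\theta_t),N(\bar\theta_t))\le\|R_t\|.\tag{8}$$

By (6), $(t+1)R_{t+1}=tR_t+v_t$, where

$$v_t=(t+1)\big(g(\bar\theta_{t+1})-g(\bar\theta_t)\big)+H_{t+1}\delta_t-\xi_t .$$

We have $\|v_t\|\le C(t\|\delta_t\|+t^{-\beta})$. Convexity of the squared norm yields

$$\|R_{t+1}\|^2\le\|R_t\|^2-\frac{\|R_t\|^2}{t+1}+Ct\|\delta_t\|^2+Ct^{-1-2\beta}.\tag{9}$$

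**Step 4: a Lyapunov function.** For a small $\epsilon\in(0,1]$, define

$$E_t=-W(\bar\theta_t)+\epsilon\|R_t\|^2+t^{-\beta},\qquad\lambda_t=\big(\|R_t\|^2+t^{-\beta}\big)^{1/2}.$$

The decrease of $t^{-\beta}$ has order $t^{-1-\beta}$, which eventually dominates the errors in (7) and (9). Thus, for large $t$,

$$E_t-E_{t+1}\ge c\big(t\|\delta_t\|^2+\lambda_t^2/t\big)\ge2c\,\lambda_t\|\delta_t\|.\tag{10}$$

Since $E_t$ is bounded below, it eventually decreases strictly to a limit $E_\infty$. Both $\sum_tt\|\delta_t\|^2$ and $\sum_t\|R_t\|^2/t$ are finite. By (9), $\|R_t\|^2$ converges, and its limit must be zero.

It follows that $W(\bar\theta_t)\to-E_\infty$. By (8) and the closed graph of $N$, every limit point of $\bar\theta_t$ is stationary.

**Step 5: finite length.** The set of limit points is compact, and $W$ is constant on it. Finitely many neighborhoods from (4) cover it, so one exponent $\vartheta\in[1/2,1)$ works for all large $t$. With $e_t=E_t-E_\infty>0$, inequalities (4) and (8) give $e_t^\vartheta\le C\lambda_t$. Concavity and (10) then imply

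$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)\frac{e_t-e_{t+1}}{e_t^\vartheta}\ge c\|\delta_t\|.$$

Therefore $\sum_{i\ge t}\|\delta_i\|\le Ce_t^{1-\vartheta}$, and $\bar\theta_t$ converges. By (5), $\theta_t$ has the same limit. The objective in (3) is a convex quadratic with gradient $-2g(\theta_\infty)$ at $\theta_\infty$, so stationarity gives (3).

At an interior limit with invertible Hessian, Taylor's theorem gives (4) with $\vartheta=1/2$. Then (10) gives $e_{t+1}\le(1-c/t)e_t$, so $e_t$ decays polynomially. The length bound and (5) give the same conclusion for $\theta_t-\theta_\infty$. Finally, $V$ is Lipschitz on $\Theta$. ∎

### B.2 From Regression Loss to Regret

In Secs. B.2 and B.3, Assumptions 2 and 3 are in force, and constants depend only on $(A,c_0,\mu,L)$. For a unit vector $u$, let $\sigma(u)=(1-\langle u,u^\star\rangle^2)^{1/2}$.

**Lemma 2 (Geometry of ties).** *Let $u$ be a predictable unit vector, $\sigma=\sigma(u)$, $h\in(0,1]$ predictable, and $\pi(a)\propto e^{s_u(a)/h}$. There are positive constants $c_2,C_2$ such that:*

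1. $\mathbb E_t\operatorname{Var}_\pi(s_u)\le C_2h^3$;
2. $\mathbb E_t\operatorname{Var}_\pi(s^\star)\le C_2h(\sigma^2+h^2)$;
3. $\mathbb E_t\operatorname{Cov}_\pi(f_t,s^\star)\ge c_2h\sigma^2$;
4. $\mathbb E_t[\max_af_t(a)-\langle\pi,f_t\rangle]\le C_2(\|u-u^\star\|^2+h^2)$.

*Proof.* Each bound reduces to an integral over the projections onto one plane. Write $u^\star=\kappa u+\sigma v$, with $v$ a unit vector orthogonal to $u$. Set $U_a=s_u(a)$, $Y_a=s_v(a)$, $U_{ab}=U_a-U_b$ and $Y_{ab}=Y_a-Y_b$. By Assumption 2, for $a\ne b$ the density of $(U_{ab},Y_{ab})$ at $(U,Y)$ is at most $Ce^{-c|Y|}$.

*Parts 1 and 2.* We have $\pi(a)\pi(b)\le e^{-|U_{ab}|/h}$. The density bound gives

$$\mathbb E_t\big[e^{-|U_{ab}|/h}U_{ab}^2\big]\le Ch^3,\qquad\mathbb E_t\big[e^{-|U_{ab}|/h}Y_{ab}^2\big]\le Ch .$$

Sum over pairs, using $s^\star(a)-s^\star(b)=\kappa U_{ab}+\sigma Y_{ab}$.

*Part 3.* Every pair contributes a nonnegative amount to the covariance, by Assumption 3. Keep only the pair $(1,2)$ and the region

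$$U_1\in[c_0/4,c_0/2],\qquad|U_{12}|\le hc_0/4,\qquad U_a\in[-c_0,0]\ \ (a\ge3),\qquad\max_a|Y_a|\le c_0 .$$

On this region the density is at least $c_0$, we have $\|s^\star\|_\infty\le1$, and $\pi(1),\pi(2)\ge1/(eA)$. The contribution is thus at least a constant times the Lebesgue integral of $(\kappa U_{12}+\sigma Y_{12})^2$ over the region. The cross term integrates to zero by symmetry in $Y$. The term $\sigma^2Y_{12}^2$ integrates to a constant times $h\sigma^2$.

*Part 4.* Let $\eta=\|u-u^\star\|$. The claim is trivial for $\eta\ge1/2$. Otherwise $\kappa\ge1/2$ and $\sigma\le\eta$. A maximizer of $s^\star$ is optimal, and $\pi(b)\le\min\{1,e^{-U_{ab}/h}\}$ for every $a$. The regret is therefore at most

$$L\sum_{a\ne b}\big(\kappa U_{ab}+\eta|Y_{ab}|\big)_+\min\{1,e^{-U_{ab}/h}\}.$$

For fixed $Y$, the integral of a summand over $U\ge0$ is at most $h^2+\eta h|Y|$. Its integral over $U<0$ is at most $\eta^2Y^2$. Integrating against $Ce^{-c|Y|}$ finishes the proof. ∎

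Fix $\rho=\min\{1,c_2/C_2\}$. Define the excess loss of $\theta$ on its own data, relative to $\rho u^\star$, by

$$\Delta_t(\theta)=\mathbb E_t\big[\operatorname{Var}_{\pi_\theta}(f_t-s_\theta)-\operatorname{Var}_{\pi_\theta}(f_t-\rho s^\star)\big].$$

**Lemma 3 (A wrong direction loses on its own data).** *Let $\theta$ be predictable with $\tau\le\|\theta\|\le1$. Put $h=\tau/\|\theta\|$ and $\sigma=\sigma(\theta/\|\theta\|)$. Then $\Delta_t(\theta)\ge ch\sigma^2-Ch^3$.*

*Proof.* The variance of $f_t$ cancels. With all covariances under $\pi_\theta$,

$$\Delta_t(\theta)=\mathbb E_t\big[2\rho\operatorname{Cov}(f_t,s^\star)-\rho^2\operatorname{Var}(s^\star)-2\operatorname{Cov}(f_t,s_\theta)+\operatorname{Var}(s_\theta)\big].$$

Assumption 3 gives $\operatorname{Var}(f_t)\le L^2\operatorname{Var}(s^\star)$. By Cauchy–Schwarz and Lemma 2,

$$|\mathbb E_t\operatorname{Cov}(f_t,s_\theta)|\le LC_2h^2(\sigma+h).$$

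Using Lemma 2 again and $\rho C_2\le c_2$, we obtain

$$\Delta_t(\theta)\ge\rho c_2h\sigma^2-2LC_2h^2\sigma-Ch^3 .$$

Young's inequality absorbs the middle term. ∎

**Lemma 4 (Calibration).** *There are constants $r,r_1\in(0,1]$ such that, if $n\ge C(k+\log(1/\delta))$, the following holds with probability at least $1-\delta$. First, $\rho u^\star\in\Theta_{m^\star}$. Second, every $\theta$ in the convex hull of $\bigcup_m\Theta_m$ satisfies*

$$r_1\le\|\theta\|\le1,\qquad\|u-u^\star\|\le C\sigma(u),\qquad\text{where }u=\theta/\|\theta\|.$$

*Proof.* We show that all feasible parameters lie in a halfspace separated from $0$ and $-u^\star$. Let $\bar b=\frac1n\sum_{t\le n}\mathbb E_t[y_tz_t]$. The upper density bound gives $\|\bar b\|\le C_1$.

Under uniform play, $\langle u^\star,\mathbb E_t[y_tz_t]\rangle=\mathbb E_t\operatorname{Cov}(f_t,s^\star)$. Apply Assumption 2 with $u=u^\star$, and keep one pair on the box $\|\zeta\|_\infty\le c_0$. This gives $\langle u^\star,\bar b\rangle\ge c_1$ for a constant $c_1\in(0,1]$. Set $r=\rho c_1/2$ and $r_1=r/(2C_1)$.

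For a fixed unit vector $v$, the variable $y_t\langle v,z_t\rangle$ has a conditional exponential tail. The martingale Bernstein inequality gives

$$\Pr\big(|\langle v,\hat b-\bar b\rangle|>r/4\big)\le2e^{-cn}.$$

The unit sphere of each $S_m$ has a $1/2$-net of size at most $5^d$. By a union bound, with probability at least $1-\delta$ we have $|\langle\theta,\hat b-\bar b\rangle|\le r/2$ for every $\theta\in\bigcup_mS_m$ of norm at most one.

On this event, $\langle\rho u^\star,\hat b\rangle\ge2r-r/2\ge r$, which proves the first claim. Every $\theta$ in the convex hull satisfies $\langle\theta,\bar b\rangle\ge r/2$, so $\|\theta\|\ge r_1$. Moreover, $\langle u+u^\star,\bar b\rangle\ge c_1$, so $\|u+u^\star\|\ge c_1/C_1$. The identity $2\sigma(u)=\|u-u^\star\|\,\|u+u^\star\|$ gives the last claim. ∎

Suppose the event of Lemma 4 holds and $\tau\le r_1$. For every predictable $\theta$ in the convex hull, $\tau\le h\le\tau/r_1\le1$. Lemma 3 gives $\Delta_t(\theta)\ge c\tau\sigma^2-C\tau^3$. Lemmas 2 and 4 bound the regret by $C(\sigma^2+\tau^2)$. Hence, for fixed positive constants $C_3,C_4$,

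$$\mathbb E_t\Big[\max_af_t(a)-\langle\pi_\theta,f_t\rangle\Big]\le\frac{C_3}{\tau}\,\Delta_t(\theta)+C_4\tau^2.\tag{11}$$

### B.3 Shared Regression: Proofs of Theorem 2 and Corollary 1

**Lemma 5 (Regression regret).** *Condition on a calibration outcome with $\rho u^\star\in\Theta_{m^\star}$. For a sufficiently large constant $C_B\ge1$, CARES-P satisfies*

$$\mathbb E\sum_{t=n+1}^T\big[\ell_t(\theta_t)-\ell_t(\rho u^\star)\big]\le Ck\log^3T .$$

*Proof.* We compare the pool with configuration $m^\star$, and that configuration with $\rho u^\star$. Define

$$e^m_t=y_t-\langle\theta^m_t,z_t\rangle,\qquad\bar e_t=\sum_mw_t(m)e^m_t,\qquad\chi_t=\sum_mw_t(m)(|e^m_t|-B)_+ .$$

Let $\tilde z_t$ be the projection of $z_t$ onto $S_{m^\star}$, written in an orthonormal basis. Let $\mathcal E$ be the event that $\sum_t\chi_t\le1$ and that $\bar e_t$, $e^{m^\star}_t$ and all coordinates of $\tilde z_t$ are bounded in magnitude by $B$ for all $n<t\le T$.

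For predictable $\theta$ of norm at most one, $|\langle\theta,z_t\rangle|\le2\|s_\theta\|_\infty$ has a conditional exponential tail. The weights are predictable, so $\mathbb E\chi_t\le Ce^{-cB}$. We may assume $d\le n<T$, since otherwise the sum is empty. Markov's inequality and a union bound give $\Pr(\mathcal E^c)\le T^{-2}$ for large $C_B$.

The second moment of $\sum_t\ell_t(\theta_t)$ is $O(T^2)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most a constant to the expectation. We now work on $\mathcal E$.

*Aggregation.* The function $\Gamma(e)=\exp(-e^2/(2B^2))$ is concave on $[-B,B]$ and convex on each side of that interval. Let $\phi$ agree with $\Gamma$ on the interval and continue along the tangent lines. Then $\phi$ is concave, and

$$\phi(e)\le\Gamma(e)\le\phi(e)+(|e|-B)_+ .$$

Jensen's inequality and $\Gamma(\bar e_t)\ge1/2$ give

$$\sum_mw_t(m)\Gamma(e^m_t)\le\Gamma(\bar e_t)(1+2\chi_t).$$

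The product of the left sides over $t$ is at least $K^{-1}\prod_t\Gamma(e^{m^\star}_t)$. Taking logarithms,

$$\sum_t\ell_t(\theta_t)\le\sum_t\ell_t(\theta^{m^\star}_t)+2B^2(\log K+2).$$

*Refitting.* Let $\Phi_t$ be the objective minimized by $\theta^{m^\star}_t$. Put $M_t=I+\sum_{n<i<t}\tilde z_i\tilde z_i^\top$ and $\iota_t=\tilde z_t^\top M_t^{-1}\tilde z_t$. First-order optimality gives, on $\Theta_{m^\star}$,

$$\Phi_t(\theta)\ge\min\Phi_t+\|\theta-\theta^{m^\star}_t\|_{M_t}^2 .$$

Add $\ell_t(\theta)$ and minimize the right side over all of $S_{m^\star}$. This gives

$$\min\Phi_{t+1}\ge\min\Phi_t+\frac{(e^{m^\star}_t)^2}{1+\iota_t}\ge\min\Phi_t+\ell_t(\theta^{m^\star}_t)-B^2\log(1+\iota_t).$$

We have $\sum_t\log(1+\iota_t)=\log\det M_{T+1}\le d\log(1+TB^2)$. Telescoping and comparing with $\rho u^\star$ yields

$$\sum_t\big[\ell_t(\theta^{m^\star}_t)-\ell_t(\rho u^\star)\big]\le1+dB^2\log(1+TB^2).$$

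Adding the two comparisons proves the lemma. ∎

*Proof of Theorem 2.* The target bound is $CT\tau^2$, which is trivial if $\tau>r_1$. Otherwise $k\le T$, so calibration costs at most $n\le CT\tau^2$.

Apply Lemma 4 with $\delta=1/T$, taking $C_n\ge1$ large enough. Failure of its event costs at most one in expectation. On the event, each $\theta_t$ lies in the convex hull of the sets $\Theta_m$. By (2), $\Delta_t(\theta_t)=\mathbb E_t[\ell_t(\theta_t)-\ell_t(\rho u^\star)]$. Summing (11) and applying Lemma 5 gives

$$\mathbb E\,\mathfrak R_T\le C\Big(T\tau^2+\frac{k\log^3T}{\tau}\Big)=2C\,k^{2/3}T^{1/3}\log^2T.\qquad∎$$

*Proof of Corollary 1.* Condition on the event of Lemma 4 for this single configuration. Its parameter set is nonempty, compact, convex and semialgebraic, so Theorem 1 applies. Under stationarity, $\Delta_t$ is a deterministic function $\Delta$, and (11) holds for every $\theta\in\Theta_m$. Since $\rho u^\star\in\Theta_m$, Eq. (3) gives $\Delta(\theta^m_\infty)\le0$. Now apply (11). ∎

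### B.4 Proof of Theorem 3

We move the decision boundary while changing rewards only in a thin region around it. Write $[v]_b$ for $v$ clipped to $[-b,b]$.

**Instances.** Let $j=\max\{d-1,\lfloor\log_2K\rfloor-1\}$, so that $j\ge1$ and $ck\le j\le2T$. Put $\varepsilon=c'(j/T)^{1/3}\le1$, with a small universal $c'$.

Take a maximal $\varepsilon/3$-separated subset of the radius-$\varepsilon$ ball in $\mathbb R^j$ that contains zero. By volume comparison, it has at least $3^j\ge2^j+1$ points. Choose $v_0=0,v_1,\dots,v_M$ from it, with $M=2^j$. Let $u_i\in\mathbb R^{j+1}$ be the unit vector proportional to $(1,v_i)$.

If $j=d-1$, the pool consists of the whole space. Otherwise it consists of the $M+1\le K$ lines spanned by the $u_i$.

Write $x_{t,1}-x_{t,2}=(Z,Z')\in\mathbb R\times\mathbb R^j$, and set

$$Y_i=\langle v_i,Z'\rangle,\qquad g_i=Z+Y_i-[Y_i]_{|Z+Y_i|/2}.$$

Instance $i$ has Bernoulli rewards with means $\frac12+[g_i]_2/8$ and $\frac12-[g_i]_2/8$ for actions 1 and 2.

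Let $\Lambda_i=\langle u_i,x_{t,1}-x_{t,2}\rangle$. We have $g_i/(Z+Y_i)\in[1/2,3/2]$ and $(Z+Y_i)/\Lambda_i\in[1,\sqrt2]$. The reward difference therefore has the sign of $\Lambda_i$ and magnitude at most $|\Lambda_i|$. Its magnitude is at least $|\Lambda_i|/8$ when $|\Lambda_i|\le2$. This verifies Assumption 3.

**Indistinguishability.** We have $g_0=Z$ and $|g_i-Z|\le|Y_i|\,\mathbf 1\{|Z|\le3|Y_i|\}$. Since $Z$ and $Y_i$ are independent Gaussians,

$$\mathbb E(g_i-g_0)^2\le C\,\mathbb E|Y_i|^3\le C\varepsilon^3 .$$

All means lie in $[1/4,3/4]$. By the chain rule, the laws $P_i$ of the interaction, including the algorithm's randomness, satisfy

$$\operatorname{KL}(P_i\|P_0)\le CT\varepsilon^3\le(\log M)/32$$

for small $c'$. By Theorem 2.5 of Tsybakov (2009), this bound and $M\ge2$ imply that every test among $P_0,\dots,P_M$ errs with probability at least $1/3$ under some $P_i$.

**Separation.** For $i\ne i'$, the angle $\varphi$ between $u_i$ and $u_{i'}$ lies in $[\varepsilon/6,\pi/2]$. Project $x_{t,1}-x_{t,2}$ onto their plane. With probability at least $c\varphi$, the projection has length in $[1,2]$ and lies in the middle third of a wedge where the two rules disagree. There the optimal actions differ, and both gaps are at least $\sin(\varphi/3)/8$.

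Hence the one-round expected regrets of any policy $\pi$ satisfy

$$\operatorname{reg}_i(\pi)+\operatorname{reg}_{i'}(\pi)\ge c\varepsilon^2 .$$

Let $\bar\pi$ be the average of the algorithm's $T$ policies, and consider the test $\arg\min_i\operatorname{reg}_i(\bar\pi)$. Whenever it errs, the true regret of $\bar\pi$ is at least $c\varepsilon^2/2$. For some instance, therefore,

$$\mathbb E\,\mathfrak R_T=T\,\mathbb E\operatorname{reg}_i(\bar\pi)\ge cT\varepsilon^2/6,$$

which has order $k^{2/3}T^{1/3}$. ∎

### B.5 Proof of Proposition 1

We show that optimal play generates data whose ridge fit is suboptimal. Take independent standard Gaussian features in $\mathbb R^2$, and write $x_{t,1}-x_{t,2}=(Z_1,Z_2)$. Let the two actions have Bernoulli rewards with means

$$\tfrac12\pm\tfrac18[Z_1]_2\big(1+\tfrac12\operatorname{sign}(Z_1Z_2)\big).$$

Assumption 3 holds with $u^\star=(1,0)$, $\mu=1/8$ and $L=1$.

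Let $x^\star$ and $f^\star$ be the features and mean reward of the optimal action. The optimal action depends only on first coordinates, so $\Sigma=\mathbb E[x^\star x^{\star\top}]$ is diagonal and positive definite. For independent standard normal $N,N'$, the second coordinate of $\mathbb E[x^\star f^\star]$ equals

$$\tfrac1{16}\,\mathbb E\big|[Z_1]_2\big|\cdot\mathbb E\big[N\operatorname{sign}(N-N')\big]>0 .$$

Thus $\theta^\dagger=\Sigma^{-1}\mathbb E[x^\star f^\star]$ is not parallel to $u^\star$.

Suppose $\mathfrak R_T/T\to0$ with positive probability, and work on that event. The gap is almost surely positive, so the fraction of suboptimal actions tends to zero. The strong laws for the contexts and the reward noise, together with Cauchy–Schwarz on the suboptimal rounds, give $G_t/t\to\Sigma$ and $\hat\theta_t\to\theta^\dagger$. The bonus then vanishes uniformly on bounded sets.

There is a compact set of contexts, of positive probability, on which $\theta^\dagger$ strictly prefers the suboptimal action. LinUCB eventually errs on every context in this set. It therefore errs on a positive fraction of rounds, a contradiction. ∎
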